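\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\usepackage[margin=1.1in]{geometry}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Reg}{Reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\overline{X}}
\newcommand{\algo}{\textsc{SparsePricing}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Second-Order Regret of Sparse Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse stochastic bandit, the decision maker knows that exactly $s$ of the $d$ arms have a positive mean. Kwon, Perchet and Vernade determined the optimal regret up to a constant factor under strong sparsity, and algorithms for general structured bandits have since reached $C\log T+o(\log T)$ with the best constant $C$. We determine the next term. On every Gaussian instance, the optimal regret among algorithms with a uniform polylogarithmic guarantee is
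\[ C\log T+D\sqrt{\log T}+O(\log\log T), \]
where $D$ is the Gaussian width of the set of solutions of an explicit knapsack problem. The upper bound holds for all sub-Gaussian rewards. It needs no knowledge of the horizon, except on an explicit critical set of instances, and we show by an example that this exception cannot be removed. Our algorithm also has a finite-time bound whose leading term is optimal up to a universal factor in every range of sparsity.
\end{abstract}

\section{Introduction}

We study the stochastic multi-armed bandit problem with $d$ arms, means $\mu_1\geq\dots\geq\mu_d$ and gaps $\Delta_i=\mu_1-\mu_i$. With unit-variance Gaussian rewards and no further information, the best achievable regret is equivalent to $\sum_{\Delta_i>0}2\log(T)/\Delta_i$ \cite{LR}. The next term is known to be small, of order $\log\log T$ \cite{HT,GMS,Lat}.

Kwon, Perchet and Vernade \cite{KPV} introduced the \emph{sparse} version of this problem, in which the number $s$ of positive means is known. Their main theorem states that the \textsc{SparseUCB} algorithm satisfies
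\begin{equation}\label{eq:kpv}
\Reg(T)\lesssim \log (T)\sum_{i\leq s,\ \Delta_i>0}\Big(\frac1{\Delta_i}+\frac{\Delta_i}{\mu_i^2}\Big)+O(1).
\end{equation}
Here and below, $\lesssim$ hides only a universal factor. They also prove a lower bound, which \eqref{eq:kpv} matches up to a constant factor when the sparsity is strong. When $\mu_s$ is small, \eqref{eq:kpv} can be arbitrarily larger than the guarantee of UCB \cite{ACF}.

The leading term has since been settled by work on structured bandits, where the optimal coefficient $C$ of $\log T$ is the value of the program of Graves and Lai \cite{GL}. Algorithms approaching it under various assumptions are given in \cite{CMP,DSK,VG,WF}. The closest to our work is that of Degenne, Shao and Koolen \cite{DSK}. It covers the sparse structure and has regret $C\log T+o(\log T)$, for a compact parameter set and a unique optimal arm. For finite classes of models, Jun and Zhang \cite{JZ} obtain a $\log\log T$ remainder, but lose a constant factor in the leading term. These results leave the true size of the remainder open.

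Second-order expansions are better understood in sequential testing \cite{Kee,DTV}. When several alternatives are equally close to the truth, the expected sample size has a square-root correction given by a Gaussian maximum \cite{DTV}. Recent work treats such corrections in multiple testing \cite{LS} and in experiment design with finitely many hypotheses \cite{BKL}. Our second term is a counterpart of this phenomenon for regret. In our setting the alternatives form a continuum, and the cost of each observation is unknown.

\subsection{Contributions}

We prove the lower bound (Theorem~\ref{thm:lower}) and the upper bound (Theorem~\ref{thm:upper}) in
\[ \Reg(T)=C\log T+D\sqrt{\log T}+O(\log\log T), \]
with the same explicit constant $D\geq0$. The means are arbitrary and there may be several optimal arms. To our knowledge, no $\sqrt{\log T}$ term had been shown to be necessary for a structured bandit. On the instances with $D=0$, the remainder improves from $o(\log T)$ to $O(\log\log T)$.

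For example, let $s\geq3$, $\mu_1=1$, $\mu_2=\dots=\mu_s=\beta<1/2$, and let the other means be zero. If $(d-s)\beta^2\leq1-\beta$, then, with independent standard Gaussians $Z_i$,
\[ D=\frac{2\sqrt2\,(d-s)\beta}{(1-\beta)^2}\ \E\max_{2\leq i\leq s}Z_i>0 . \]

The same algorithm satisfies a finite-time bound (Theorem~\ref{thm:finite}) that replaces the sum in \eqref{eq:kpv} by $C$. It also retains the guarantee of UCB up to a universal factor. Finally, Proposition~\ref{prop:anytime} shows that ignorance of the horizon can increase the second-order constant.

\section{The Sparse Bandit Problem}\label{sec:setting}

The $k$-th pull of arm $i\in[d]$ yields the reward $X_{i,k}$. The rewards are independent, and those of arm $i$ have a common law with mean $\mu_i$ such that $\E e^{t(X_{i,1}-\mu_i)}\leq e^{t^2/2}$ for all real $t$. An instance is \emph{Gaussian} if these laws are $\mathcal N(\mu_i,1)$. Let $\X_i(k)$ be the average of the first $k$ rewards of arm $i$, and let $S_i(k)=k(\X_i(k)-\mu_i)$, with $S_i(0)=0$. If $N_i(T)$ is the number of pulls of arm $i$ in $T$ rounds, the expected regret is
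\[ \Reg(T)=\sum_{i}\Delta_i\,\E N_i(T). \]

\begin{assumption}
For a known integer $1\leq s<d$, and up to an unknown relabelling,
$\mu_1\geq\dots\geq\mu_s>0\geq\mu_{s+1}\geq\dots\geq\mu_d$.
\end{assumption}

The first $s$ arms are \emph{good} and the others are \emph{bad}. Let $\I=\{i\leq s:\Delta_i>0\}$. For every suboptimal arm $l$ put $b_l=2/\Delta_l$, and let $B=\sum_{j>s}b_j$. For $i\in\I$ put
\[ a_i=\frac{2\Delta_i}{\mu_i^2},\qquad \rho_i=\frac{\mu_i^2}{\Delta_i^2},\qquad \kappa_i=\frac{\mu_1\mu_i}{\Delta_i},\qquad \sigma_i=\frac{\sqrt2\,\kappa_i}{\Delta_i}, \]
and write $a(J)=\sum_{i\in J}a_i$. The random walks
\[ u_l(k)=k\Delta_l^2/2-\Delta_lS_l(k),\qquad p_i(k)=k\mu_i^2/2+\mu_iS_i(k) \]
are the Gaussian log-likelihood ratios of the true mean against $\mu_1$ and against $0$. Thus $b_l$ is the regret paid per unit of evidence that $l$ is suboptimal, and $a_i$ is the regret paid per unit of evidence that $i$ is good. Direct computation gives
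\begin{equation}\label{eq:identities}
b_lu_l(k)=\Delta_lk-2S_l(k),\qquad p_i=\rho_iu_i+\kappa_iS_i,\qquad \rho_ia_i=b_i .
\end{equation}

Our constants come from the fractional knapsack problem
\[ h(z)=\max_{w\in W}\sum_{i\in\I}w_iz_i,\qquad W=\Big\{w\in\mathbb R^{\I}:\ 0\leq w_i\leq a_i,\ \sum_iw_i\leq B\Big\}. \]
Let $W^*$ be the set of maximizers for $z=(1-\rho_i)_{i\in\I}$. With independent standard Gaussians $Z_i$, define
\begin{equation}\label{eq:CD}
C=\sum_{i\in\I}b_i+h(1-\rho),\qquad D=\E\max_{w\in W^*}\sum_{i\in\I}w_i\sigma_iZ_i .
\end{equation}
Both vanish if $\I$ is empty. Since $C=\max_{w\in W}\sum_i[(b_i-\rho_iw_i)+w_i]$ and $0\leq b_i-\rho_iw_i\leq b_i$,
\begin{equation}\label{eq:sizeC}
\max\Big\{\sum_{i\in\I}b_i,\ \min\{a(\I),B\}\Big\}\leq C\leq\sum_{i\in\I}b_i+\min\{a(\I),B\}.
\end{equation}

The function $h$ is convex, Lipschitz and nondecreasing in each coordinate. We also need its threshold
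\[ q(z)=\min\big\{x\geq0:\ a(\{i:z_i>x\})<B\big\}. \]
This threshold is nondecreasing in each coordinate and depends only on the positive parts of the $z_i$. It grows by at most $c$ when $c\geq0$ is added to all coordinates.

\begin{lemma}\label{lm:knapsack}
For every $z$, we have $h(z)=Bq(z)+\sum_{i\in\I}a_i(z_i-q(z))_+$.
\end{lemma}
\begin{proof}
Write $q=q(z)$. For $w\in W$, the sum $\sum w_iz_i=q\sum w_i+\sum w_i(z_i-q)$ is at most the right-hand side. For equality, take $w_i=a_i$ if $z_i>q$ and $w_i=0$ if $z_i<q$. If $q=0$, set the remaining weights to zero. If $q>0$, then $a(\{i:z_i\geq q\})\geq B$, so they can be chosen to make $\sum w_i=B$.
\end{proof}

\paragraph{Classical tools.} We use four standard facts.
\begin{enumerate}[(T1)]
\item \emph{Maximal inequality.} For $y>0$, $\PP[\max_{k\leq n}|S_i(k)|\geq y]\leq2e^{-y^2/(2n)}$.
\item \emph{Wald's identities.} Let $\mathcal G^i_k$ be generated by the first $k$ rewards of arm $i$, all rewards of the other arms, and the internal randomness of the algorithm. For integrable stopping times $\nu,\nu'$ of this filtration, $\E S_i(\nu)=0$ and $\E(S_i(\nu)-S_i(\nu'))^2\leq\E|\nu-\nu'|$. Note that $N_i(T)$ is such a stopping time.
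\item \emph{Passage times} \cite{Lor}. A random walk whose steps have mean $\alpha>0$ and second moment $\beta$ reaches a level $y$ in expected time at most $y_+/\alpha+\beta/\alpha^2$.
\item \emph{Mean central limit theorem} \cite{Gol}. A sum of $k$ centered i.i.d.\ variables with a finite third moment can be coupled with a Gaussian of the same mean and variance, so that the expected absolute difference is bounded independently of $k$.
\end{enumerate}
Throughout, $T\geq\max\{d,3\}$. Constants in $O(\cdot)$ may depend on the instance, and in lower bounds on the algorithm. They are deterministic and do not depend on $T$.

\section{Lower Bound}

A guarantee of the form $\Reg(T)=o(T^\alpha)$ for all $\alpha>0$ fixes the evidence an algorithm must collect only up to $o(\log T)$. Second-order lower bounds therefore assume a quantitative guarantee \cite{GMS,Lat}. We use the following one, which UCB satisfies.

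\begin{definition}
An algorithm, possibly depending on $T$, is \emph{uniformly polylogarithmic} if there is $c_0>0$ such that, for all $T$ and all Gaussian instances with $d$ arms and $s$ positive means,
\[ \Reg(T)\leq c_0(\log T)^{c_0}\sum_{\Delta_i>0}\Big(\Delta_i+\frac1{\Delta_i}\Big). \]
\end{definition}

\begin{theorem}\label{thm:lower}
On every Gaussian instance, every uniformly polylogarithmic algorithm satisfies
\[ \Reg(T)\geq C\log T+D\sqrt{\log T}-O(\log\log T). \]
\end{theorem}

\textbf{Remarks.} The knapsack problem defining $C$ is the dual of the program that minimizes $\sum_lc_l\Delta_l$ over $c\geq0$, subject to $c_i\Delta_i^2\geq2$ and $c_i\mu_i^2+c_j\Delta_j^2\geq2$ for $i\in\I$ and $j>s$. For null bad arms, this is the program of \cite{KPV}, rescaled to unit variance. We use the same two families of alternatives as they do. The gain comes from choosing the dual solution \emph{after} seeing the noise.

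\begin{proof}
Let $L=\log T$ and $N_l=N_l(T)$. We may assume $\Reg(T)\leq(C+D+1)L$. The following lemma is proved in Appendix~\ref{ap:lower}.

\begin{lemma}\label{lm:constraints}
Suppose $\Reg(T)\leq(C+D+1)L$. Then, for $i\in\I$ and $j>s$,
\begin{equation}\label{eq:constraints}
\E\big(L-u_i(N_i)\big)_+=O(\log L),\qquad \E\big(L-p_i(N_i)-u_j(N_j)\big)_+=O(\log L).
\end{equation}
Moreover, there are deterministic integers $k_i=2L/\Delta_i^2-O(\sqrt{L\log L})$ with $\E(k_i-N_i)_+=O(\log L)$.
\end{lemma}

Let $w$ be a vertex of $W^*$ minimizing $\sum_iw_i\kappa_iS_i(k_i)$, with ties broken in a fixed order. The random weights $b_i-\rho_iw_i$ and $w_ib_j/B$ are nonnegative and bounded, and they sum to $C$. Hence \eqref{eq:constraints} gives $\E Q\geq CL-O(\log L)$, where
\[ Q=\sum_{i\in\I}(b_i-\rho_iw_i)u_i(N_i)+\sum_{i\in\I}\sum_{j>s}\frac{w_ib_j}B\big(p_i(N_i)+u_j(N_j)\big). \]
Put $\omega=\sum_iw_i/B\in[0,1]$. By \eqref{eq:identities},
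\[ Q=\sum_{i\in\I}\big(\Delta_iN_i-2S_i(N_i)\big)+\omega\sum_{j>s}\big(\Delta_jN_j-2S_j(N_j)\big)+\sum_{i\in\I}w_i\kappa_iS_i(N_i). \]
For $j>s$, the vector $w$ is $\mathcal G^j_0$-measurable. Optional stopping therefore gives
\[ \E Q\leq\Reg(T)+\sum_{i\in\I}\kappa_i\E[w_iS_i(N_i)]. \]
For $i\in\I$, the vector $w$ is $\mathcal G^i_{k_i}$-measurable, so $\E[w_iS_i(N_i\vee k_i)]=\E[w_iS_i(k_i)]$. By (T2) and Lemma~\ref{lm:constraints}, $\E|S_i(N_i\vee k_i)-S_i(N_i)|=O(\sqrt{\log L})$. Consequently,
\[ \Reg(T)\geq CL+\E\max_{w\in W^*}\sum_{i\in\I}w_i\big(-\kappa_iS_i(k_i)\big)-O(\log L). \]
The variables $-\kappa_iS_i(k_i)$ are independent centered Gaussians with standard deviations $\sigma_i\sqrt L+O(\sqrt{\log L})$. The expectation is thus $D\sqrt L+O(\sqrt{\log L})$.
\end{proof}

\section{Sparse Pricing}

\subsection{The \algo\ algorithm}

Setting an arm aside requires an amount $f\approx\log T$ of evidence. For a bad arm, this can be split into $x$ units showing that it is suboptimal and $f-x$ units showing, for each of $s$ other arms, that it is good. Testing a good arm $i$ for optimality already produces a random amount $Y_i$ of evidence of the second kind. The algorithm observes the $Y_i$ and then looks for the cheapest split.

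Each arm is first pulled once. Play then proceeds in epochs $r=1,2,\dots$ Let
\[ \ell_r=\log(d^22^r),\qquad\phi_r=\lceil\ell_r+7\log\ell_r\rceil,\qquad R=\lceil\log_2T\rceil,\qquad\Lambda=\phi_R. \]
The \emph{anytime} version uses $f_r=\phi_r$. The \emph{fixed-horizon} version uses $f_r=\phi_r$ if $2^r\leq\Lambda^3$, and $f_r=\max\{\phi_r,\Lambda\}$ otherwise. The two versions differ in nothing else.

Write $N_i$ for the current number of pulls of arm $i$. At the start of epoch $r$, set
\[ n=2^r,\quad f=f_r,\quad g=\lceil5\log(df)\rceil,\quad\delta=4\sqrt{f/n},\quad m=\max_i\Big\{\X_i(N_i)-\sqrt{2f/N_i}\Big\}. \]
These values stay fixed during the epoch. They define
\begin{gather*}
U_i(k)=\tfrac k2\big(m-\X_i(k)\big)_+^2,\qquad P_i(k)=\tfrac k2\big(\X_i(k)\big)_+^2,\qquad \epsilon(k)=\sqrt{2g/k},\\
\tau_i(x)=\min\{k\geq1:\ U_i(k)\geq x\text{ or }k=n\},\qquad \widehat\Delta_i(k)=\big(m-\X_i(k)\big)_++\delta+\epsilon(k).
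\end{gather*}
To \emph{read} an arm means to go through its rewards in order, starting from the very first, and to pull it only when the next reward has not yet been collected. Old rewards are thus reused in every epoch. An arm is \emph{active} when $P_i(N_i)\geq g$. An epoch starts with $x=0$ and has four phases.

\begin{description}
\item[Screening.] While $x<f$ and fewer than $s$ arms are active, increase $x$ by one and read every arm $i$ up to $\tau_i(x)$. If $x$ reaches $f$, the epoch ends. Otherwise let $G$ be a set of $s$ active arms.
\item[Testing.] Read each $i\in G$ up to $t_i=\tau_i(f)$, and put $Y_i=P_i(t_i)$. Set
\[ \hat a_i=\frac{2\widehat\Delta_i(t_i)}{(\X_i(t_i)-\epsilon(t_i))^2}\ \text{ if }Y_i\geq4g,\qquad\hat a_i=+\infty\ \text{ otherwise}. \]
\item[Pricing.] As long as
\[ \sum_{i\in G:\ Y_i+x<f}\hat a_i\ \geq\ \widehat B(x):=\sum_{j\notin G}\frac2{\widehat\Delta_j(\tau_j(x))}, \]
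increase $x$ by one and read every $j\notin G$ up to $\tau_j(x)$. This stops at $x=f$ at the latest. Then let $J=\{i\in G:Y_i+x<f\}$.
\item[Certification.] Read each $i\in J$ up to the first $k\geq t_i$ such that $P_i(k)\geq f-x$ or $k=\min\{n,16dt_i\}$. If some $i\in J$ ends with $P_i(k)<f-x$, \emph{fall back}: read every $j\notin G$ up to $\tau_j(f)$.
\end{description}

Several ingredients are borrowed. Active arms and certification are modelled on the active set and the force-log phase of \cite{KPV}. Geometric epochs appear in \cite{AO}, the statistic $U_i$ is the empirical divergence of \cite{HT}, and two confidence levels of orders $\log T$ and $\log\log T$ are used in \cite{DSK,JZ}. The pricing phase is what yields the second-order constant. Its estimates err on one side only, so that exact ties between prices are resolved in the same way in successive epochs.

Call an instance \emph{critical} if
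\[ a(\{i\in\I:\rho_i<1\})<B\leq a(\{i\in\I:\rho_i\leq1\}). \]
This requires an arm whose mean is exactly $\mu_1/2$.

\begin{theorem}\label{thm:upper}
On every instance, the fixed-horizon version of \algo\ satisfies
\[ \Reg(T)\leq C\log T+D\sqrt{\log T}+O(\log\log T). \]
The anytime version satisfies the same bound on every non-critical instance. On critical instances it satisfies $\Reg(T)\leq C\log T+O(\sqrt{\log T})$.
\end{theorem}

\begin{theorem}\label{thm:finite}
The following hold on every instance.
\begin{enumerate}[(i)]
\item Both versions satisfy $\Reg(T)\lesssim\sum_{\Delta_i>0}(\Delta_i+\log(T)/\Delta_i)$. In particular, they are uniformly polylogarithmic.
\item The anytime version satisfies
\[ \Reg(T)\lesssim C\log T+B\Big(\frac{\mu_1^2}{\mu_s^2}\log(d\log T)+\log\Big(1+\frac1{\mu_s}\Big)\Big)+\sum_i\Delta_i. \]
\item If $C=0$, the regret of both versions is bounded in $T$.
\end{enumerate}
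\end{theorem}

\subsection{Sketch of the proof}

Theorem~\ref{thm:upper} follows from three lemmas. Their complete proofs, and that of Theorem~\ref{thm:finite}, are in Appendix~\ref{ap:upper}.

In epoch $r$, let $M_i(r)\leq2^r$ be the number of rewards of arm $i$ that are read, and let $V_i=\max_{1\leq k\leq n}S_i(k)^2/(2k)$. Define
\[ E_r=\{V_i+V_j<f\text{ for all }i\neq j\},\qquad F_r=\{V_i<g\text{ for all }i\}, \]
and let $E_0$ be the sure event. Epoch $r$ is \emph{sound} on $E_{r-1}\cap E_r$, and \emph{regular} if $F_r$ also holds. Let $\widetilde M_i$ be the maximum of $M_i(r)$ over regular epochs $r\leq R$, or $0$ if there is none.

\begin{lemma}\label{lm:reduction}
Only regular epochs matter:
\[ \Reg(T)-\sum_i\Delta_i\E\widetilde M_i\lesssim\sum_{\Delta_i>0}\Big(\Delta_i+\frac1{\Delta_i}\Big). \]
\end{lemma}
\textbf{Main idea.} On $E_r$, every optimal arm is read $2^r$ times, and $E_r$ fails with probability of order $2^{-r}r^{-2}$. Failures of $F_r$ are more frequent, but the cap $16dt_i$ makes them cheap.

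\medskip
Put $\lambda=\log\Lambda$. For $i\in\I$, let
\[ \nu_i=\min\{k:u_i(k)\geq\Lambda\},\qquad z_i=\Lambda-p_i(\nu_i). \]
Thus $z_i$ is the evidence of positivity still missing after an ideal test of arm $i$. For the anytime version on a critical instance, let $\zeta=\mu_1\max_{i\in\I,\,k\leq\bar n}|S_i(k)|$, where
\[ \bar n=\max_{\Delta_l>0}\big\lceil16d(1+64\Lambda/\Delta_l^2)\big\rceil=O(\Lambda). \]
In all other cases let $\zeta=0$.

\begin{lemma}\label{lm:oracle}
Regular epochs cost at most the value of a random knapsack problem:
\[ \sum_i\Delta_i\E\widetilde M_i\leq\Lambda\sum_{i\in\I}b_i+\E h(z)+B\,\E\zeta+O(\lambda). \]
\end{lemma}
\textbf{Main idea.} After $O(\lambda)$ increments of $x$, all price comparisons are correct. Pricing then stops within $O(\lambda)$ of the optimal threshold $q$. The delicate point is that earlier epochs must not buy evidence that the last one does not need. This is where critical instances differ.

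\begin{lemma}\label{lm:gaussian}
We have $\E h(z)\leq\Lambda h(1-\rho)+D\sqrt\Lambda+O(\sqrt\lambda)$.
\end{lemma}
\textbf{Main idea.} By convexity, $\nu_i$ can be replaced with a slightly larger deterministic time. The central limit theorem then applies, and vertices of $W$ outside $W^*$ contribute only $O(1)$.

\medskip
Finally, $\Lambda=\log T+O(\log\log T)$, and $\E\zeta=O(\sqrt\Lambda)$ by (T1). Combining the three lemmas proves Theorem~\ref{thm:upper}.

\section{Optimality and ranges of sparsity}

By Theorems~\ref{thm:lower}, \ref{thm:upper} and \ref{thm:finite}(i), the fixed-horizon algorithm is optimal up to $O(\log\log T)$ among uniformly polylogarithmic algorithms, on all Gaussian instances at once.

\subsection{When the second term is present}

Since all $\sigma_i$ are positive, $D>0$ exactly when $W^*$ contains more than one point. The knapsack is filled with the arms of mean below $\mu_1/2$, weakest first. Hence $D>0$ in two situations:
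\begin{itemize}
\item the capacity $B$ runs out strictly inside a group of at least two such arms with equal means;
\item capacity remains after all these arms, and some arm has mean exactly $\mu_1/2$.
\end{itemize}
In every other case, the optimal regret is $C\log T+O(\log\log T)$.

The first situation occurs in the running example of \cite{KPV}, where $\mu_1=1$, $\mu_2=\dots=\mu_s=\beta$ and the bad arms are null. Suppose that $\beta<1/2$ and that the sparsity is weak, meaning $\chi:=(d-s)\beta^2/(1-\beta)<s-1$. If $Z_{(1)}\geq\dots\geq Z_{(s-1)}$ are the order statistics of $s-1$ standard Gaussians, then
\[ D=\frac{2\sqrt2}{\beta(1-\beta)}\,\E\Big[Z_{(1)}+\dots+Z_{(\lfloor\chi\rfloor)}+(\chi-\lfloor\chi\rfloor)Z_{(\lfloor\chi\rfloor+1)}\Big], \]
which is positive for $s\geq3$.

This term can be large. One experiment of \cite{KPV} uses $d=15$, $s=7$, $\mu_1=0.9$ and $\mu_2=\dots=\mu_7=0.2$. With null bad arms and unit variance, \eqref{eq:CD} gives $C\approx33.5$ and $D\approx11.7$, while the unstructured constant is about $34.9$. The term $D\sqrt{\log T}$ then exceeds the first-order saving due to sparsity until $\log T\approx65$.

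\subsection{Comparison with \textsc{SparseUCB}}

By \eqref{eq:sizeC}, $C$ is at most twice the sum in \eqref{eq:kpv}. Parts (ii) and (iii) of Theorem~\ref{thm:finite} therefore imply \eqref{eq:kpv}. As $\mu_s\to0$ with $s\geq2$ and the other means fixed, that sum diverges while $C$ stays bounded. Up to logarithms, the middle term in (ii) is at most $d\mu_1/\mu_s^2$, compared with $d\mu_1\sum_{i\leq s}\mu_i^{-2}$ for the round-robin phases of \cite{KPV}.

\subsection{The role of the horizon}

The exception in Theorem~\ref{thm:upper} cannot be removed by a better anytime algorithm. The next result is proved in Appendix~\ref{ap:anytime}.

\begin{proposition}\label{prop:anytime}
Consider the critical Gaussian instance $\mu=(2,1,0)$ with $s=2$, for which $C=2$ and $D=2/\sqrt\pi$. Every uniformly polylogarithmic algorithm that does not depend on $T$ satisfies
\[ \limsup_{T\to\infty}\frac{\Reg(T)-C\log T}{\sqrt{\log T}}>D. \]
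\end{proposition}

\section{Conclusions and Open Questions}

The first term of the optimal regret in a sparse bandit is given by the value of a knapsack problem, and the second by the Gaussian width of its solution set. We have not determined the coefficient of $\log\log T$, nor the best anytime constant on critical instances. The remainders in Theorems~\ref{thm:lower} and~\ref{thm:upper} are not uniform in the means, and a uniform expansion near ties would be of interest. It is also natural to ask for which other structures the dual solutions of the Graves--Lai program determine the second term.

\appendix

\section{End of the Proof of the Lower Bound}\label{ap:lower}

\begin{proof}[Proof of Lemma~\ref{lm:constraints}]
We use the change of measure of \cite{LR}. By assumption, $\E N_l=O(L)$ for every suboptimal arm $l$. Let $\gamma=1/L$ and consider one of two alternatives:
\begin{itemize}
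\item raise the mean of $i\in\I$ to $\mu_1+\gamma$, and put $l=i$;
\item lower the mean of $i\in\I$ to $0$, raise that of $j>s$ to $\mu_1+\gamma$, and put $l=j$.
\end{itemize}
Each has exactly $s$ positive means. Its only optimal arm is $l$, and its other gaps lie between $\gamma$ and $O(1)$. Its regret is therefore $O(L^{c_0+1})$. Writing $\PP'$ for the corresponding law, Markov's inequality gives
\[ \PP'[N_l\leq T/2]=O(L^{c_0+2}/T),\qquad\PP[N_l>T/2]=O(L/T). \]
Let $\mathcal L=\log(d\PP/d\PP')$ be the log-likelihood ratio of the first $T$ rounds, and let $y=L-(c_0+2)\log L$. For $t\geq0$,
\[ \PP[\mathcal L<y-t,\ N_l\leq T/2]\leq e^{y-t}\,\PP'[N_l\leq T/2]=O(e^{-t}),\qquad\PP[\mathcal L<-t]\leq e^{-t}. \]
Integrating in $t$, we obtain for large $T$
\[ \E(y-\mathcal L)_+\leq O(1)+y\,\PP[N_l>T/2]+\E(-\mathcal L)_+=O(1). \]
For the two alternatives, $\mathcal L$ equals $u_i(N_i)+\eta$ and $p_i(N_i)+u_j(N_j)+\eta$ respectively, where
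\[ \eta=N_l(\gamma\Delta_l+\gamma^2/2)-\gamma S_l(N_l). \]
By (T2), $\E|\eta|=O(1)$. This proves \eqref{eq:constraints}.

Now let $k_i=\lfloor2L/\Delta_i^2-c\sqrt{L\log L}\rfloor$. Since $N_i\Delta_i^2/2=u_i(N_i)+\Delta_iS_i(N_i)$,
\[ \frac{\Delta_i^2}2(k_i-N_i)_+\leq\big(L-u_i(N_i)\big)_++\Delta_i\Big(\max_{k\leq k_i}|S_i(k)|-\frac{c\Delta_i}2\sqrt{L\log L}\Big)_+. \]
For a large enough constant $c$, the last term has expectation $O(1)$ by (T1).
\end{proof}

\section{Proof of Proposition~\ref{prop:anytime}}\label{ap:anytime}

Here $a_2=b_2=2$, $B=\rho_2=1$, $\sigma_2=2\sqrt2$ and $W^*=[0,1]$, which gives the stated values of $C$ and $D$. Suppose for a contradiction that
\[ \Reg(T)=\E N_2+2\E N_3\leq2L+(D+o(1))\sqrt L. \]
Lemma~\ref{lm:constraints} gives $\E(2L-N_2)_+=o(L)$. Hence $\E|N_2-2L|=o(L)$ and $\E N_3=o(L)$. By (T2), both $S_2(N_2)-S_2(\lfloor2L\rfloor)$ and $S_3(N_3)$ have expected absolute value $o(\sqrt L)$.

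Put $\xi_T=(-2S_2(\lfloor2L\rfloor))_+$ and $y_T=2N_3(T)\geq0$. We have $p_2=u_2+2S_2$ and $u_3(k)=2k-2S_3(k)$. Thus \eqref{eq:constraints} bounds $u_2(N_2)-L$ from below both by $0$ and by $-2S_2(\lfloor2L\rfloor)-y_T$, up to errors of mean $o(\sqrt L)$. It follows that
\[ \E[u_2(N_2)-L]\geq\E(\xi_T-y_T)_+-o(\sqrt L). \]
Since $\E N_2=2\E u_2(N_2)$ and $2(\xi-y)_++y=\xi+|\xi-y|$,
\[ \Reg(T)-2L\geq\E\xi_T+\E|\xi_T-y_T|-o(\sqrt L). \]
As $\E\xi_T=(D+o(1))\sqrt L$, this forces $\E|\xi_T-y_T|=o(\sqrt L)$.

The algorithm does not depend on $T$, so $y_T\leq y_{T^2}$. Therefore $\E(\xi_T-\xi_{T^2})_+=o(\sqrt L)$. However, with independent standard Gaussians $Z,Z'$,
\[ \frac{\E(\xi_T-\xi_{T^2})_+}{\sqrt L}\longrightarrow2\sqrt2\ \E\big(Z_+-(Z+Z')_+\big)_+>0, \]
a contradiction. \qed

\section{Analysis of the \algo\ algorithm}\label{ap:upper}

In both versions, $\phi_r\leq f_r$ for all $r$, and $f_r\leq\Lambda$ for $r\leq R$. We also have $\phi_r\leq8\ell_r$, $\Lambda\lesssim\log T$, $r\leq2f$ and $g\lesssim f$.

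\subsection{Reduction to regular epochs}

\begin{lemma}\label{lm:concentration}
We have $\PP[E_r^c]\lesssim2^{-r}r^{-2}$ and $\PP[F_r^c]\lesssim1/(df_rr^2)$.
\end{lemma}
\begin{proof}
We use peeling, as in \cite{GC}. For an integer $y\geq1$, cover $[1,2^r]$ by $ry$ intervals whose endpoints have ratio $1+1/y$. Applying (T1) on each gives
\[ \PP[V_i\geq t]\leq2ry\,e^{-t/(1+1/y)}. \]
With $y=t=g$, we get $\PP[F_r^c]\leq2e\,drg\,(df)^{-5}\lesssim1/(dfr^2)$.

With $y=f$, the variable $V_i/(1+1/f)-\log(2rf)$ is stochastically dominated by a standard exponential. The $V_i$ are independent, and a sum of two independent standard exponentials exceeds $t\geq0$ with probability $(1+t)e^{-t}$. Hence, for $i\neq j$,
\[ \PP[V_i+V_j\geq f]\leq(1+f)(2rf)^2e^{1-f}\leq8e\,r^2f^3e^{-f}. \]
The function $t^3e^{-t}$ decreases for $t\geq3$, so $f^3e^{-f}\leq\phi_r^3e^{-\phi_r}\lesssim d^{-2}2^{-r}r^{-4}$. A union bound over pairs concludes.
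\end{proof}

\begin{lemma}\label{lm:sound}
On $E_r$, we have $m\leq\mu_1$, and every optimal arm $o$ satisfies $\tau_o(f)=M_o(r)=n$. In a sound epoch we also have $m\geq\mu_1-\delta$, and every suboptimal arm $l$ satisfies
\begin{equation}\label{eq:crude}
\tau_l(f)\leq1+64f/\Delta_l^2,\qquad M_l(r)\leq16d\,\tau_l(f).
\end{equation}
\end{lemma}
\begin{proof}
On $E_r$, all $V_i$ are smaller than $f$, so $m\leq\mu_1$. Hence $U_o(k)\leq V_o<f$ for $k\leq n$, and $\tau_o(f)=n$. Arm $o$ is read up to $\tau_o(f)$, except possibly when $o\notin G$ and there is no fallback. In that case $G$ contains a bad arm $j$, and $P_j(k)\geq f-x$ for some $k\leq n$. Since $\mu_j\leq0$, this gives $V_j\geq f-x$, and so $V_o<x$. Arm $o$ is then read up to $\tau_o(x)=n$.

A sound epoch thus starts with $N_1=n/2$, so $m\geq\mu_1-2\sqrt{4f/n}=\mu_1-\delta$. If $\delta>\Delta_l/2$, then $n<64f/\Delta_l^2$. Otherwise $\sqrt{2U_l(k)}\geq\sqrt k\Delta_l/2-\sqrt{2f}$ for $k\leq n$, and $U_l(k)\geq f$ once $k\geq32f/\Delta_l^2$. The bound on $M_l(r)$ is built into the algorithm.
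\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:reduction}]
A sound epoch $r>R$ starts after at least $2^R\geq T$ pulls. Since rewards are reused, \eqref{eq:crude} gives, for every suboptimal $l$,
\[ N_l(T)\leq1+\widetilde M_l+\sum_{r\geq1}2^r\mathbf 1_{E_{r-1}^c\cup E_r^c}+\sum_{r\geq1}16d\Big(1+\frac{64f_r}{\Delta_l^2}\Big)\mathbf 1_{F_r^c}. \]
By Lemma~\ref{lm:concentration}, the two series have total expectation $\lesssim1+\Delta_l^{-2}$.
\end{proof}

\subsection{Properties of regular epochs}

In a regular epoch, the definition of $F_r$ and the bounds $\mu_1-\delta\leq m\leq\mu_1$ give, for all arms $i$ and all $k\leq n$,
\begin{gather}
|\X_i(k)-\mu_i|\leq\epsilon(k),\qquad\Delta_i\leq\widehat\Delta_i(k)\leq\Delta_i+\delta+2\epsilon(k),\label{eq:estimates}\\
\tau_i(x)<n\quad\Longrightarrow\quad\Delta_i\sqrt{\tau_i(x)}\geq\sqrt{2x}-\sqrt{2g}.\label{eq:taulower}
\end{gather}
Put $x_0=\lceil16g\mu_1^2/\mu_s^2\rceil$. Call the epoch \emph{mature} if $x_0<f$ and $n\geq64f/\mu_s^2$. The second condition means that $\delta\leq\mu_s/2$.

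\begin{lemma}\label{lm:regular}
Consider a regular epoch.
\begin{enumerate}[(a)]
\item If it goes past screening, then $G=[s]$ and $a(J\cap\I)<B$. With the final value of $x$, every $i\in J$ satisfies
\[ 2g/\mu_i^2\leq t_i,\qquad M_i(r)\leq4t_i+8(f-x)/\mu_i^2. \]
\item If it is mature, then screening ends with $x\leq x_0$ and all good arms have $Y_i\geq4g$. Moreover, $Y_i<f$ implies $t_i<n$ and $i\in\I$, and there is no fallback.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A bad arm has $P_j(k)\leq V_j<g$, so $G=[s]$. If $Y_i\geq4g$, then $\X_i(t_i)\geq2\epsilon(t_i)$, and \eqref{eq:estimates} yields
\begin{equation}\label{eq:mulower}
\max\{\epsilon(t_i),\mu_i/3\}\leq\X_i(t_i)-\epsilon(t_i)\leq\mu_i.
\end{equation}
Hence $\hat a_i\geq a_i$ for all $i\in\I$. Also $\widehat B(x)\leq B$ by \eqref{eq:estimates}. The stopping rule of the pricing phase then gives $a(J\cap\I)<B$, and $Y_i\geq4g$ for all $i\in J$.

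For $i\in J$, \eqref{eq:mulower} gives $2g/\mu_i^2\leq t_i$. If $4t_i\leq k\leq n$, then $\epsilon(k)\leq\mu_i/2$, so $P_i(k)\geq k\mu_i^2/8$. The bound on $M_i(r)$ follows.

(b) Let $i$ be good. We have $\tau_i(x_0)\geq18g/\mu_s^2$. This follows from maturity if $\tau_i(x_0)=n$, and from \eqref{eq:taulower} and $\Delta_i\leq\mu_1$ otherwise. For $k\leq n$ we have $\sqrt{2P_i(k)}\geq\sqrt k\mu_i-\sqrt{2g}$, and therefore
\[ P_i(k)\geq4g\ \text{ if }k\geq\tau_i(x_0),\qquad P_i(k)\geq f\ \text{ if }k\geq8f/\mu_i^2. \]
The first inequality shows that screening ends by $x_0$ and that $Y_i\geq4g$. The second shows that $Y_i<f$ implies $t_i<n$, hence $i\in\I$ by Lemma~\ref{lm:sound}.

Let $i\in J$. Then $a_i<B\leq2d/\mu_1$, so $\Delta_i^2<d\mu_i^2$ and $\mu_1^2\leq4d\mu_i^2$. Since $t_i<n$ and $\X_i(t_i)>0$, we also have $f\leq U_i(t_i)\leq t_i\mu_1^2/2$. Thus $8f/\mu_i^2\leq\min\{n,16dt_i\}$, and certification succeeds.
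\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

By Lemma~\ref{lm:reduction}, and because $\sum_{\Delta_i>0}1/\Delta_i\leq C+B$, it suffices to bound $\sum_i\Delta_i\widetilde M_i$. All epochs below are regular and have $r\leq R$.

\paragraph{Good arms.} Put $\bar t_i=1+64\Lambda/\Delta_i^2$, which is nonincreasing in $i\in\I$. Let $i_0$ be the largest index in $\I$ with $a(\{i_0,\dots,s\})\geq B$, and let $i_0=0$ if there is none. An arm $i\in\I$ is read at most $\bar t_i$ times unless $i\in J$, so suppose $i\in J$.

If $i>i_0$, Lemma~\ref{lm:regular}(a) gives $M_i(r)\leq4\bar t_i+8\Lambda/\mu_i^2$. If $i\leq i_0$, the same lemma shows that some $l\in\{i_0,\dots,s\}$ is outside $J$. Then $f-x\leq Y_l\leq t_l\mu_l^2+2g$ and $\mu_l\leq\mu_i$, so $M_i(r)\leq12t_i+8t_l\leq20\bar t_i$.

These bounds do not depend on $r$. Since $a(\{i\in\I:i>i_0\})\leq\min\{a(\I),B\}$, \eqref{eq:sizeC} yields
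\[ \sum_{i\in\I}\Delta_i\widetilde M_i\lesssim C\Lambda+\sum_{i\in\I}\Delta_i. \]

\paragraph{Bad arms.} A bad arm $j$ is never in $G$, so
\begin{equation}\label{eq:bad}
M_j(r)\leq\tau_j(f)\leq1+64f/\Delta_j^2.
\end{equation}
Together with \eqref{eq:sizeC}, this proves (i). It also proves (ii) when $B\leq216\,a(\I)$, since then $B\leq216\,C$.

Suppose $B>216\,a(\I)$, and consider a mature epoch. For a bad arm $j$ we have $\delta\leq\Delta_j/2$. We also have $\epsilon(\tau_j(x_0))\leq\Delta_j$, by \eqref{eq:taulower} or because $\epsilon(n)\leq\delta$. Hence $\widehat B(x_0)\geq B/4$.

A good arm with $Y_i<f$ has $t_i<n$. Since $f\geq16g$, \eqref{eq:taulower} gives $\epsilon(t_i)\leq\Delta_i/3$ and $\Delta_i\sqrt n\geq\sqrt f$, that is, $\delta\leq4\Delta_i$. So $\widehat\Delta_i(t_i)\leq6\Delta_i$, and $\hat a_i\leq54a_i$ by \eqref{eq:mulower}. Pricing therefore stops with $x\leq x_0$. There is no fallback, and $\sqrt{2U_j(k)}\geq\sqrt k\Delta_j/2-\sqrt{2g}$, so
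\[ M_j(r)\leq\tau_j(x_0)\leq1+32x_0/\Delta_j^2. \]

If an epoch of the anytime version is not mature, then either $f\leq x_0$ or $e^{\ell_r}<512d^2\ell_r/\mu_s^2$. In the second case, the inequality $\ell_r\leq e^{\ell_r/2}$ gives $f\lesssim\log d+\log(1+1/\mu_s)$. In both cases we apply \eqref{eq:bad}. Since $x_0\lesssim(\mu_1^2/\mu_s^2)\log(d\log T)$, (ii) follows.

\paragraph{Bounded regret.} If $C=0$, all good arms are optimal, so they start a regular epoch with $n/2$ rewards each. If $n\geq16\max\{f,g\}/\mu_1^2$, they are active from the start and have $Y_i\geq f$. Then $x$ stays at $0$ and no bad arm is pulled. In both versions $f_r\leq\max\{\phi_r,2^{r/3}\}$, so this applies to all $r$ beyond a constant independent of $T$. This proves (iii). \qed

\subsection{Proof of Lemma~\ref{lm:oracle}}

We may assume that $T$ is large. By \eqref{eq:crude}, $\widetilde M_l\leq\bar n$ for every suboptimal arm $l$.

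\paragraph{Step 1: a uniform event.} Let $\Omega$ be the event that
\[ |S_l(k')-S_l(k)|\leq\sqrt{8(k'-k)\lambda}\quad\text{for all suboptimal $l$ and all }0\leq k\leq k'\leq\bar n. \]
A union bound gives $\PP[\Omega^c]=O(\Lambda^{-2})$, so $\Omega^c$ contributes $O(1)$ to each $\E\widetilde M_l$. Steps 1 to 4 take place on $\Omega$.

Let $v(k)=\alpha k+\beta S_l(k)$, with constants $\alpha>0$ and $\beta$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:walk}
\tfrac\alpha2(k'-k)-O(\lambda)\leq v(k')-v(k)\leq2\alpha(k'-k)+O(\lambda),\qquad0\leq k\leq k'\leq\bar n.
\end{equation}
In particular, $\nu_i\leq\bar n$, $u_i(\nu_i)=\Lambda+O(\lambda)$ and $\nu_i\geq\Lambda/\Delta_i^2-O(\lambda)$.

Let $c_1$ be a large constant. By \eqref{eq:crude}, regular epochs with $f\leq c_1\lambda$ read $O(\lambda)$ rewards of each suboptimal arm. Fix a regular epoch $r\leq R$ with $f>c_1\lambda$. All estimates below are uniform in $r$.

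We have $g\leq6\lambda$, and $2^r\leq\Lambda^3$ would imply $f=\phi_r=O(\lambda)$. For $c_1$ large, it follows that $x_0\leq c_1\lambda$, $n>\Lambda^3>\bar n$ and $\delta\leq4/\Lambda$. In particular, the epoch is mature. For $1\leq k\leq\bar n$, $l$ suboptimal and $i\in\I$,
\begin{equation}\label{eq:glr}
U_l(k)=u_l(k)+O(\lambda),\qquad P_i(k)=p_i(k)+O(\lambda).
\end{equation}
Indeed, $\frac k2(\mu_1-\X_l(k))^2=u_l(k)+S_l(k)^2/(2k)$, and the last term is at most $4\lambda$. Taking the positive part of $\mu_1-\X_l(k)$ removes at most $S_l(k)^2/(2k)$. Replacing $\mu_1$ by $m$ changes the result by at most $\delta(k\Delta_l+|S_l(k)|)=O(1)$. The same argument, without the last replacement, applies to $P_i$.

For $i\in\I$, we have $t_i\leq\bar n<n$, so $t_i$ is the first passage of $U_i$ at level $f$. By \eqref{eq:walk} and \eqref{eq:glr}, $u_i(t_i)=f+O(\lambda)$. Using these two estimates again,
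\begin{equation}\label{eq:times}
t_i\leq\nu_i+O(\lambda),\qquad Y_i\leq p_i(\nu_i)+O(\lambda).
\end{equation}
If $f=\Lambda$, both relations are equalities up to $O(\lambda)$.

\paragraph{Step 2: where pricing stops.} Put $z'_i=f-Y_i$ for $i\in\I$. We claim that the final value of $x$ satisfies
\begin{equation}\label{eq:stop}
q(z')\leq x\leq q(z')+O(\lambda).
\end{equation}
By Lemma~\ref{lm:regular}, $J=\{i\in\I:z_i'>x\}$ and $a(J)<B$. This is the lower bound.

For $c_1\lambda\leq y\leq f$ and $l$ suboptimal, \eqref{eq:taulower} gives $\epsilon(\tau_l(y))\leq\Delta_l/(\sqrt{c_1/6}-1)$. By \eqref{eq:estimates}, the ratios $\hat a_i/a_i$ and $\widehat B(y)/B$ are therefore as close to $1$ as we wish, once $c_1$ and $T$ are large. The set $\I$ has finitely many subsets, so we can fix $c_1$ such that
\[ a(J')<B\quad\Longrightarrow\quad\sum_{i\in J'}\hat a_i<\widehat B(y)\qquad(J'\subset\I,\ c_1\lambda\leq y\leq f). \]
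Optimal arms have $Y_i\geq f$ and do not enter the pricing test. Screening ends by $x_0\leq c_1\lambda$, so pricing stops no later than $\lceil\max\{q(z'),c_1\lambda\}\rceil$. This proves \eqref{eq:stop}.

\paragraph{Step 3: comparison with the final level.} We show that
\begin{equation}\label{eq:levels}
f-x\leq\Lambda-q(z)+O(\lambda),\qquad x\leq q(z)+\zeta+O(\lambda).
\end{equation}
By \eqref{eq:times}, $z_i\leq z_i'+\Lambda-f+O(\lambda)$. Hence $q(z)\leq q(z')+\Lambda-f+O(\lambda)$, and \eqref{eq:stop} gives the first inequality.

For the second, it suffices to prove $q(z')\leq q(z)+\zeta+O(\lambda)$. In the fixed-horizon version, $f=\Lambda$ and $z'=z+O(\lambda)$, which settles this case.

For the anytime version, consider
\[ v_i(k)=u_i(k)-p_i(k)=\tfrac k2\Delta_i^2(1-\rho_i)-\mu_1S_i(k). \]
We have $z_i'=v_i(t_i)+O(\lambda)$ and $z_i=v_i(\nu_i)+O(\lambda)$. By \eqref{eq:walk} and \eqref{eq:times}, there is a constant $c_2>0$ such that:
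\begin{itemize}
\item if $\rho_i<1$, then $z_i'\leq z_i+O(\lambda)$ and $z_i\geq c_2\Lambda$;
\item if $\rho_i>1$, then $z_i'\leq O(\lambda)$;
\item if $\rho_i=1$, then $z_i'\leq\mu_1|S_i(t_i)|+O(\lambda)=O(\sqrt{\Lambda\lambda})$.
\end{itemize}
There are three cases. If $a(\{\rho_i\leq1\})<B$, the second item gives $q(z')=O(\lambda)$. If $a(\{\rho_i<1\})\geq B$, then $q(z)\geq c_2\Lambda$, which exceeds every $z'_i$ with $\rho_i\geq1$. For a large constant $c$ we then have $\{i:z_i'>q(z)+c\lambda\}\subset\{i:z_i>q(z)\}$, so $q(z')\leq q(z)+c\lambda$. In the remaining case the instance is critical, and $z_i'\leq(z_i)_++\zeta+O(\lambda)$ for all $i$. This proves \eqref{eq:levels}.

\paragraph{Step 4: counting the rewards.} For $i\in\I$ and $j>s$, define
\[ \nu_i'=\min\{k\geq\nu_i:\ p_i(k)\geq\Lambda-q(z)\},\qquad\nu_j'=\min\{k\geq0:\ u_j(k)\geq q(z)+\zeta\}. \]
These times do not depend on $r$. Fix a suboptimal arm $l$ and let $k=\nu_l'+\lceil c\lambda\rceil$, with $c$ a large constant. We claim that $M_l(r)\leq k$.

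This is clear if $k>\bar n$. Otherwise, apply \eqref{eq:walk}, \eqref{eq:glr}, \eqref{eq:times} and \eqref{eq:levels}. If $l\in\I$, they give $k\geq t_l$ and $P_l(k)\geq f-x$. If $l>s$, they give $U_l(k)\geq x$. Since there is no fallback, the claim follows. Hence $\widetilde M_l\leq\nu_l'+O(\lambda)$ on $\Omega$.

\paragraph{Step 5: expectations.} The times $\nu_l'$ are nonnegative, so we may now drop the restriction to $\Omega$. By (T3), $\Delta_i\E\nu_i\leq b_i\Lambda+O(1)$.

The vector $z$ is determined by the rewards of the arms $i\in\I$ up to the times $\nu_i$. The later rewards are independent of these and have their original laws. Applying (T3) conditionally gives
\[ \Delta_i\E[\nu_i'-\nu_i]\leq a_i\E(z_i-q(z))_++O(1). \]
The bad arms are independent of $(z,\zeta)$, so $\Delta_j\E\nu_j'\leq b_j\E[q(z)+\zeta]+O(1)$. Summing these bounds and using Lemma~\ref{lm:knapsack} completes the proof. \qed

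\subsection{Proof of Lemma~\ref{lm:gaussian}}

Since $u_i(\nu_i)\geq\Lambda$, \eqref{eq:identities} gives
\[ z_i\leq(1-\rho_i)\Lambda-\kappa_iS_i(\nu_i). \]
Let $n_i=\lceil2\Lambda/\Delta_i^2+c\sqrt{\Lambda\lambda}\rceil$. For a large constant $c$ and large $T$, we have $u_i(n_i)\geq\Lambda$ on $\Omega$, and hence $\nu_i\leq n_i$ on $\Omega$. By (T2), (T3) and the Cauchy--Schwarz inequality,
\[ \E|S_i(\nu_i)-S_i(\nu_i\wedge n_i)|\leq\big(\E\nu_i\cdot\PP[\Omega^c]\big)^{1/2}=O(1). \]
Given the rewards of each arm $i\in\I$ up to time $\nu_i\wedge n_i$, the conditional mean of $S_i(n_i)$ is $S_i(\nu_i\wedge n_i)$. As $h$ is nondecreasing, Lipschitz and convex, Jensen's inequality yields
\[ \E h(z)\leq\E h\Big(\big((1-\rho_i)\Lambda-\kappa_iS_i(n_i)\big)_{i\in\I}\Big)+O(1). \]
By (T4), replacing the $S_i(n_i)$ with independent centered Gaussians of the same variances costs $O(1)$. These variances are at most $n_i$, and raising them to $n_i$ can only increase the expectation of a convex function. Since $\kappa_i\sqrt{n_i}=\sigma_i\sqrt\Lambda+O(\sqrt\lambda)$,
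\[ \E h(z)\leq\E h\Big(\big((1-\rho_i)\Lambda+\sqrt\Lambda\,\sigma_iZ_i\big)_{i\in\I}\Big)+O(\sqrt\lambda). \]
The polytope $W$ has finitely many vertices. So there is $\gamma>0$ such that every vertex $w\notin W^*$ satisfies $\sum_iw_i(1-\rho_i)\leq h(1-\rho)-\gamma$. For some constant $c'$, the last integrand is therefore at most
\[ \Lambda h(1-\rho)+\sqrt\Lambda\max_{w\in W^*}\sum_iw_i\sigma_iZ_i+\big(c'\sqrt\Lambda\,\|Z\|-\gamma\Lambda\big)_+. \]
The final term is at most $c'^2\|Z\|^2/(4\gamma)$, whose expectation is $O(1)$. \qed

\end{document}
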